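# Limits of speed scaling with contiguous memory operations

Claude

*Autonomous unpublished manuscript*

**Abstract** In the speed scaling models of Wu, Li, Wang, Huang and Chen, every job outside the cache needs a fixed time for a memory operation, and power is $P(s)=s^\alpha$. Their algorithms for general jobs interrupt memory operations freely. We study the variant, which they define and leave aside, in which each memory operation is contiguous while computation remains preemptive. Let $\alpha>1$ be a fixed rational, and let all memory times be equal. For the with-cache model, we prove that it is NP-hard to approximate the energy within $2^{|I|^{1-\epsilon}}$ for any fixed $\epsilon>0$, where $|I|$ is the input length, even when a feasible schedule is given. In contrast, accelerating the memory by any constant $g>1$ permits a $(\frac{2g}{g-1})^{\alpha-1}$-approximation of the unaccelerated contiguous optimum. For the non-cache model, we prove strong NP-hardness. We also show that in this model acceleration $3/2$ suffices to match the optimum with interruptible memory operations, while any smaller acceleration can lose an unbounded factor.

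**Keywords** Speed scaling · Memory operation time · Non-preemptive scheduling · Inapproximability · Resource augmentation

## 1 Introduction

A processor can save energy by running slowly, but the time it spends waiting for memory does not scale with its speed. Memory operations therefore determine how much time is left for computation. If an operation cannot be suspended, its position matters as much as its length, because it may cover almost the whole window of another job.

Yao et al. (1995) introduced the *ideal model* of speed scaling, which has no memory operations, and solved it in polynomial time. Without preemption the problem is strongly NP-hard (Antoniadis and Huang 2013), but it is polynomial for equal workloads (Angel et al. 2014; Huang and Ott 2014).

Wu et al. (2018) added a fixed memory time to each job. They solved the resulting *non-cache model* in $O(n^2\log n)$ time. In their *with-cache model*, a bounded number of jobs are exempt from the memory operation. They proved this model NP-hard and gave a dynamic program for agreeable jobs with equal memory times. For general jobs they gave a $(2\alpha\frac g{g-1})^\alpha/2$-approximation using memory that is $g$ times faster, and they asked whether this augmentation can be avoided. They also defined a variant in which each memory operation occupies one interval, but did not analyze it.

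This paper asks how far their results extend to that variant. For agreeable jobs nothing changes, since the earliest-deadline-first (EDF) order needs no preemption. With two different memory times, even feasibility is NP-complete, by the theorem of Elffers and de Weerdt (2014) on two job lengths. The remaining case is that of general windows and equal memory times.

Earlier work suggests that this case might be easy. For non-preemptive jobs of equal length, there are polynomial algorithms for feasibility (Garey et al. 1981) and for maximum throughput (Baptiste 1999; Chrobak et al. 2006). Feasibility stays polynomial when one adds unit jobs, which behave like preemptive work (Sgall 2012). We know of no earlier hardness result or approximation algorithm for the energy problem.

We obtain the following results for contiguous memory operations.

- The non-cache model is strongly NP-hard for equal memory times (Theorem 1).
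- In the non-cache model, let $\rho$ be the ratio of the largest memory time to the smallest. Acceleration $1+\rho/2$ suffices to match the optimum with interruptible operations, and no smaller acceleration guarantees a bounded ratio (Theorem 2).
- Our main result is that the with-cache model with equal memory times is NP-hard to approximate within $2^{|I|^{1-\epsilon}}$, even when a feasible schedule is given (Theorem 3).
- For the same model and any constant acceleration $g>1$, there is a $(\frac{2g}{g-1})^{\alpha-1}$-approximation of the unaccelerated contiguous optimum (Theorem 4).

Thus, for contiguous operations of equal length and unless P = NP, a constant ratio in the with-cache model requires augmentation, and any constant amount suffices.

Section 2 defines the models and an auxiliary matching problem. Sections 3 and 4 treat the non-cache and with-cache models, and Sect. 5 concludes. The matching problem is proved NP-complete in the Appendix.

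## 2 Formulation

There are $n$ jobs $J_j=(r_j,d_j,w_j,c_j)$ with rational data. Job $j$ has a *window* $[r_j,d_j]$, a workload $w_j\ge0$ and a memory time $c_j>0$. Following Wu et al. (2018), we call its memory operation an *eviction*. At any time the processor is idle, evicts one job, or computes one job at some speed $s(t)$. The eviction and the computation of a job must lie in its window, in any order. Computation is preemptive. The energy is $\int s(t)^\alpha\,\mathrm dt$, where $\alpha>1$ is a fixed rational.

In the *non-cache model* all jobs are evicted. In the *with-cache model* a schedule chooses $N$ jobs for the cache and evicts the other $K=n-N$. An instance is *uniform* if all $c_j$ equal one value $c$. In a *$g$-speed* schedule, the eviction of job $j$ takes time $c_j/g$. Unless stated otherwise, $g=1$.

A schedule is *contiguous* if every eviction is a single interval. We write $\mathrm{OPT}$ for the infimum of the energy over feasible contiguous 1-speed schedules, and $\mathrm{OPT}_{\rm pre}$ for the optimum when evictions may be interrupted. Each is $\infty$ if no such schedule exists.

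Our lower bounds use jobs of zero workload, as does the reduction of Wu et al. For algorithms with non-integer $\alpha$, we use the usual convention that powers can be evaluated and compared exactly. The lower bounds do not need it.

**Fact 1** *A job of workload $w$ that is computed for total time $\tau$ uses energy at least $w^\alpha\tau^{1-\alpha}$, with equality at constant speed. Moreover, for $x,y\ge0$ and $\kappa>0$,*
$$(x+y)^\alpha\le(1+\kappa)^{\alpha-1}\left(x^\alpha+\kappa^{1-\alpha}y^\alpha\right).$$

Both statements are cases of Jensen's inequality. Our two reductions start from the following problem.

**Definition 1** An instance of *Block Matching* has positions $1,\dots,L$, partitioned from left to right into *blocks* $B_1,\dots,B_m$ of consecutive positions. It also has $L$ intervals of positions, each red or blue, with repetitions allowed. A solution assigns the intervals bijectively to the positions. Each interval must contain its position, and all positions of a block must receive the same color.

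**Lemma 1** *Block Matching is NP-complete.*

The proof is in the Appendix.

## 3 Non-cache model

We first show that contiguity makes the uniform non-cache model strongly NP-hard. We then find the exact acceleration that compensates for contiguity.

### 3.1 Hardness for uniform memory times

Take an instance of Block Matching. Position $p$ will be represented by a left *slot* $A_p$, used by red intervals, and a right slot $A'_p$, used by blue intervals. Form the list of pairs
$$(A_1,A'_1),\ (A_1,A'_2),\ (A_2,A'_2),\ (A_2,A'_3),\ \dots,\ (A_L,A'_L),$$
omitting $(A_p,A'_{p+1})$ whenever $p$ and $p+1$ are in different blocks. Number the pairs $1,\dots,q$ in this order, so $L\le q<2L$. They have the following property.

(P) A set of slots contains exactly one slot of every pair if and only if, for every block, it contains all the slots on one side and none on the other.

Each slot $\sigma$ belongs to $\nu_\sigma\in\{1,2\}$ consecutive pairs. For each $k$, choose one slot $\sigma_k$ whose last pair is pair $k$.

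Let $c=3$. The time line is a sequence of *cells*. Between any two consecutive cells lies the window of a *separator*, which is a job of zero workload whose window has length 3.

The left part of the time line, read toward the center, contains the following cells for $p=1,\dots,L$:

- the slot $A_p$, of length 3;
- its *annex*, of length 4;
- if $A_p=\sigma_k$ for some $k$, a further $2q$ cells of length 1.

The right part, also read toward the center, is built in the same way from the slots $A'_p$. Between the two parts lie $q$ *central* cells of length 3.

In each slot $\sigma$, assign the $\nu_\sigma$ unit intervals farthest from the center to the pairs containing $\sigma$, one each, with the earlier pair farther out. We add three kinds of jobs.

1. For each red interval $\{p,\dots,p'\}$, an *interval job* of zero workload has as its window the smallest interval containing $A_p$ and $A_{p'}$. Blue intervals are treated in the same way with the right slots.
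2. For each slot $\sigma$, job $X_\sigma$ has a workload $v_\sigma\ge2$, fixed below. Its window is the smallest interval containing the annex and the $3-\nu_\sigma$ unassigned units of $\sigma$.
3. For each pair $k$, job $Y_k$ has workload $k$. Its window is the smallest interval containing the two units assigned to that pair.

The windows of the $X_\sigma$ are disjoint, and the window of $Y_k$ contains that of $Y_{k+1}$.

In a feasible contiguous schedule the separators fill their windows, so every other eviction lies within one cell. Job $X_\sigma$ must be evicted in its annex, which then has no room for another eviction. Hence the $L$ interval jobs occupy $L$ slots. Each $Y_k$ occupies a central cell or a further slot.

Define
$$b_\sigma=v_\sigma^\alpha(4-\nu_\sigma)^{1-\alpha},\qquad \phi_\sigma=v_\sigma^\alpha-b_\sigma,\qquad E_k(t)=k^\alpha(2q+2-t)^{1-\alpha}.$$
The window of $X_\sigma$ has free time $4-\nu_\sigma$ if $\sigma$ is empty, and free time 1 if $\sigma$ is occupied. So $X_\sigma$ uses energy at least $b_\sigma$ or $b_\sigma+\phi_\sigma$, respectively.

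**Lemma 2** *Fix a placement of all evictions that occupies exactly $L$ slots, of which $t_k$ belong to pair $k$. The minimum energy for this placement is*
$$\sum_\sigma b_\sigma+\sum_{\sigma\text{ occupied}}\phi_\sigma+\sum_{k=1}^qE_k(t_k).$$

*Proof* The jobs $Y_k$ fill all central cells. Give each free instant to the job of positive workload with the smallest window containing it, and run each job at constant speed. Job $X_\sigma$ gets all free time in its window. Job $Y_k$ gets the $2q$ short cells following $\sigma_k$ and the $2-t_k$ free units of pair $k$. This schedule has the stated energy.

The speed of $Y_k$ lies in $[\frac k{2q+2},\frac k{2q}]$. Since $\frac k{2q}\le\frac{k+1}{2q+2}$ for $k\le q$, these speeds are non-decreasing in $k$, and they are at most $1/2$. Each $X_\sigma$ has speed at least $2/3$. Thus every free instant runs a fastest job among those whose windows contain it.

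Let $\tau_j$ and $s_j$ be the computation times and speeds of the jobs of positive workload. Let $\tau'_j$ be their computation times in another schedule with the same evictions. The preceding paragraph gives $\sum s_j^\alpha\tau'_j\le\sum s_j^\alpha\tau_j$. By convexity,
$$w_j^\alpha(\tau_j')^{1-\alpha}\ge w_j^\alpha\tau_j^{1-\alpha}-(\alpha-1)s_j^\alpha(\tau'_j-\tau_j).$$
Summing over $j$ and using Fact 1 proves optimality. □

We now choose the workloads $v_\sigma$ so that all slots have the same linear price. The strict convexity of $E_k$ then favors $t_k=1$.

**Theorem 1** *Computing an optimal contiguous schedule in the uniform non-cache model is strongly NP-hard. There is no fully polynomial approximation scheme unless P = NP.*

*Proof* On $[0,2]$ the function $E_k$ is positive, increasing and at most $q$. For $t\in\{0,1,2\}$ we can write
$$E_k(t)=a_k+\pi_kt+\Delta_k(t-1)^2,$$
where
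$$\pi_k=\frac{E_k(2)-E_k(0)}2,\qquad a_k=E_k(1)-\pi_k,\qquad \Delta_k=\frac{E_k(0)-2E_k(1)+E_k(2)}2 .$$
Here $0\le\pi_k\le q$ and $a_k\le q$. Bounding $E_k''$ from below gives
$$\Delta_k\ge\Delta:=\min\left\{1,\tfrac12\alpha(\alpha-1)(2q+2)^{-\alpha-1}\right\}.$$

Put $\Pi=8q^2+2^\alpha$, and choose $v_\sigma$ so that
$$\Big|\phi_\sigma+\sum_{k:\ \sigma\text{ in pair }k}\pi_k-\Pi\Big|\le\frac\Delta{4L}.$$
Then $v_\sigma^\alpha\ge\phi_\sigma\ge\Pi-2q-1\ge2^\alpha$, so $v_\sigma\ge2$ as required.

The value of $v_\sigma$ that makes the left side zero is polynomially bounded in $q$, and so is the derivative of $\phi_\sigma$ near it. Hence all $v_\sigma$ can be taken to be multiples of $1/D$ for one polynomially bounded integer $D$. They can be found numerically in polynomial time.

Let $E^*=\sum b_\sigma+\sum a_k+L\Pi$. If more than $L$ slots are occupied, the jobs $X_\sigma$ alone use energy at least
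$$\sum b_\sigma+(L+1)(\Pi-2q-1)\ge E^*-q^2+\Pi-6q^2\ge E^*+\Delta .$$
If exactly $L$ slots are occupied, Lemma 2 shows that the minimum energy is within $\Delta/4$ of
$$E^*+\sum_k\Delta_k(t_k-1)^2 .$$

By (P), the interval jobs can be placed with every $t_k=1$ exactly when Block Matching has a solution. So $\mathrm{OPT}\le E^*+\Delta/4$ if there is a solution, and $\mathrm{OPT}\ge E^*+3\Delta/4$ otherwise.

Both $E^*$ and $1/\Delta$ are polynomially bounded. Multiplying the workloads by $D$ makes all data polynomially bounded integers and multiplies every energy by $D^\alpha$. Both claims follow from Lemma 1. □

### 3.2 The acceleration that compensates for contiguity

Let $\rho=c_{\max}/c_{\min}$. For sporadic tasks, non-preemptive EDF is known to need speed-up exactly $1+C_{\max}/D_{\min}$ to match preemptive EDF, where $C_{\max}$ is the largest execution time and $D_{\min}$ is the smallest relative deadline (see Davis et al. 2018). Here the schedule is computed offline and only the memory is accelerated, and the threshold is $1+\rho/2$.

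We use the forest formed by the preemptions of EDF, as Bampis et al. (2015) do for non-preemptive speed scaling. Our example, with one long window over many short ones, also has the shape of theirs.

Take an optimal schedule with interruptible evictions, and let $\tau_j$ be the computation time of job $j$. Schedule preemptive jobs of lengths $\tau_j+c_j$ by EDF, breaking ties in a fixed order. This meets all deadlines. The *span* of a job is the interval from its start to its completion.

A job that runs within the span of $j$ starts and finishes within it. So the spans form a forest under inclusion. The span of $j$ alternates between *pieces* of $j$ and spans of its children, beginning and ending with a piece. Pieces may be empty, and their total length is $\tau_j+c_j$.

**Lemma 3** *Let $g\ge1+\rho/2$ and $\delta=c_{\min}(1-1/g)$. Choose a job $j$ and either end of its span. Then $j$ and its descendants can be scheduled, each within its own span, so that an interval of length $\delta$ at the chosen end is unused. Each of these jobs $i$ gets a contiguous eviction of length $c_i/g$, followed by computation time $\tau_i$.*

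*Proof* We have $c_j-\delta\ge c_j/g$. Since $\rho\le2(g-1)$, we also have $c_j/g\le2\delta$. By induction, we may ask each child of $j$ to free length $\delta$ at one end of its span.

First we free the chosen end of the span of $j$. If the piece there has length at least $\delta$, shorten it by $\delta$. Otherwise $j$ has a child next to this piece. Discard the piece, let this child free the same end, and remove the child from further consideration.

There remains a sequence $y_0,U_1,y_1,\dots,U_h,y_h$ of pieces $y_i$ and children $U_i$. None of these children has been asked to free an end. The pieces have total length at least $\tau_j+c_j-\delta\ge\tau_j+c_j/g$. If $h\ge1$, we modify them as follows.

1. If $|y_0|\ge\delta$, let $U_1$ free its left end, and add this time to $y_0$.
2. If $|y_0|<\delta$, discard $y_0$. Let $U_1$ free its right end and, if $h\ge2$, let $U_2$ free its left end. Add this time to $y_1$.

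The total length does not decrease. In every case, the first remaining piece is either the only piece or has length at least $2\delta$. So the eviction of $j$ fits at its beginning, and time at least $\tau_j$ remains afterward. All other children are scheduled by induction with an arbitrary choice of end. □

**Theorem 2** *Consider the non-cache model, and let $\rho\ge1$ and $g\ge1$ be rational.*

1. *If $g\ge1+\rho/2$, every instance with $c_{\max}/c_{\min}=\rho$ and $\mathrm{OPT}_{\rm pre}<\infty$ has a contiguous $g$-speed schedule of energy at most $\mathrm{OPT}_{\rm pre}$. It can be computed in polynomial time.*
2. *If $g<1+\rho/2$, then for every $M$ there is such an instance that has contiguous $g$-speed schedules, all of energy greater than $M\cdot\mathrm{OPT}_{\rm pre}$.*

*Proof* For the first part, compute the times $\tau_j$ with the polynomial algorithm of Wu et al. (2018), and apply Lemma 3 to each root of the forest.

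For the second part, let $\zeta=\frac{\rho+2}{2g}-1$, so that $0<\zeta\le\rho/2$. Let $k=\lceil2\rho/\zeta\rceil$ and $0<\eta<\frac\rho{2g}$. Take $k$ *small* jobs with workload 1, memory time 1, and consecutive windows of length $1+\zeta+\eta$. Add a *large* job with workload 0 and memory time $\rho$, whose window is the union of these windows.

With interruptions, the large job can take time $\rho/k\le\zeta/2$ from each small window. Hence $\mathrm{OPT}_{\rm pre}\le k(2/\zeta)^{\alpha-1}$, independently of $\eta$.

In a contiguous $g$-speed schedule, each small window has time $\frac\rho{2g}+\eta<\frac\rho g$ left beside its own eviction. The large eviction can neither fit in one small window nor cover one. It therefore lies across two adjacent windows and leaves their two jobs total computation time at most $2\eta$. The energy is at least $\eta^{1-\alpha}$, which is unbounded as $\eta\to0$.

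Centering the large eviction on a common endpoint of two windows gives a feasible schedule. □

For uniform instances the threshold is $g=3/2$.

## 4 With-cache model

With a cache, the schedule also chooses which jobs to evict. We show that this choice rules out approximation even for uniform memory times. We then show that any constant acceleration restores a constant ratio.

### 4.1 Uniform with-cache model: inapproximability

In our construction the $K$ evictions fill almost the whole time line, so all computation takes place in narrow gaps. Each block of positions has its own time scale. A job on that scale gets a wide gap only if all evictions of the block move outward on one side. The devices of nested windows and of total idle time below one job length also appear in an example of Chrobak et al. (2006).

**Theorem 3** *Fix $\epsilon\in(0,1)$. In the uniform with-cache model with contiguous evictions, it is NP-hard to approximate $\mathrm{OPT}$ within $2^{|I|^{1-\epsilon}}$, where $|I|$ is the binary length of the input. This holds even when a feasible schedule is supplied with the input.*

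*Proof* Take an instance of Block Matching, and let $z_i$ be the last position of block $B_i$. Write $\alpha=a/b$ with integers $a>b\ge1$. For a positive integer $h$, chosen below, set
$$c=1,\qquad K=2L+m,\qquad R=2^{ah},\qquad \theta_i=\tfrac14R^{-i}\quad(0\le i\le m).$$
The *mirror image* of a window is its image under $t\mapsto K-t$. There are three kinds of jobs.

1. For each position $p\in B_i$ there are two *pins* of zero workload. The left pin has window $[p-1-\theta_i,\ p-\theta_i]$, and the right pin has its mirror image.
2. For each interval $\{p,\dots,p'\}$ there is an *interval job* of zero workload. Its window is $[p-\frac54,\ p'+\frac14]$ if the interval is red, and the mirror image of this window if it is blue.
3. For each block $B_i$ there is a job $Y_i$ with window $[z_i-\frac12,\ K-z_i+\frac12]$ and workload $2^{-ih(a-b)}$.

Thus $n=3L+m$, and the cache has size $N=L$. The $\alpha$-th power of the workload of $Y_i$ is $(4\theta_i)^{\alpha-1}$. So computing $Y_i$ at constant speed for time $x\theta_i$ costs
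$$(4/x)^{\alpha-1}.\tag{1}$$

**Structure of schedules.** All windows lie in $[-\frac14,K+\frac14]$. Number the $K$ evictions from left to right. Eviction $k$ then occupies $[k-1+f_k,\ k+f_k]$, where the *offsets* satisfy
$$-\tfrac14\le f_1\le f_2\le\dots\le f_K\le\tfrac14 .$$
Write $\bar p=K+1-p$. The windows impose the following rules.

- The left pin of $p\in B_i$ can only be eviction $p$, with offset $-\theta_i$. The right pin can only be eviction $\bar p$, with offset $\theta_i$.
- A red interval job can be precisely the evictions $p$ with $p$ in its interval. A blue one can be precisely the corresponding evictions $\bar p$. Any offset is allowed.

In particular, the $m$ central evictions $L+1,\dots,L+m$ must belong to the $m$ jobs $Y_i$. Every other eviction is therefore a pin or an interval job.

The window of $Y_i$ begins inside eviction $z_i$ and ends inside eviction $\bar z_i$. The time available for computation in this window is exactly
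$$f_{\bar z_i}-f_{z_i}.\tag{2}$$

**Feasibility.** Evict all pins, and evict the jobs $Y_i$ in the center with offset 0. The gap after eviction $z_i$ has positive length, and $Y_i$ can be computed there. This is the feasible schedule supplied with the input.

**If Block Matching has a solution.** For a red block $B_i$, evict its assigned interval jobs on the left with offset $-\theta_{i-1}$, and evict its right pins. For a blue block, evict its interval jobs on the right with offset $\theta_{i-1}$, and evict its left pins. Give the central evictions offset 0.

On the left, the offset of block $B_i$ is $-\theta_{i-1}$ or $-\theta_i$, and the right side is symmetric. So the offsets are non-decreasing and the evictions do not overlap.

If $B_i$ is red, the gap after eviction $z_i$ has length at least $\theta_{i-1}-\theta_i=(R-1)\theta_i$. If $B_i$ is blue, the same holds for the gap before eviction $\bar z_i$. Compute $Y_i$ in this gap. Different blocks use different gaps, so by (1),
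$$\mathrm{OPT}\le m\Big(\frac4{R-1}\Big)^{\alpha-1}.$$

**If Block Matching has no solution.** Consider any feasible schedule. Suppose that every block has a side on which none of its pins is evicted, and choose one such side for each block. The evictions of the block on that side are interval jobs of one color. This assigns distinct intervals to all $L$ positions and gives a solution, a contradiction.

Hence some block $B_i$ has both a left pin and a right pin evicted. Since the offsets are monotone, $f_{z_i}\ge-\theta_i$ and $f_{\bar z_i}\le\theta_i$. By (2), job $Y_i$ gets time at most $2\theta_i$. By (1) and Fact 1,
$$\mathrm{OPT}\ge2^{\alpha-1}.$$

**The gap.** The two bounds differ by the factor $G=\frac1m\left(\frac{R-1}2\right)^{\alpha-1}$, so $\log_2G\ge\Omega(h)-\log_2L$. The instance and the supplied schedule have length $|I|=O(L^2h)$.

Take $h=L^{\lceil3/\epsilon\rceil}$. The reduction is polynomial, and
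$$|I|^{1-\epsilon}=O(L^2h^{1-\epsilon})=O(h/L).$$
Thus $G>2^{|I|^{1-\epsilon}}$ for all sufficiently large $L$. The theorem follows from Lemma 1. □

The number of jobs does not depend on $h$. So the same proof excludes the ratio $2^{n^t}$ for every fixed $t$.

### 4.2 Uniform with-cache model: approximation with resource augmentation

Wu et al. analyze their algorithm against the optimum of the ideal model. For contiguous evictions, neither that optimum nor $\mathrm{OPT}_{\rm pre}$ can serve as the benchmark, whatever the value of $g$.

To see this, let $c=K=1$ and take one job with window $[0,2]$ and zero workload. Divide $[0,2]$ into $\lceil4g\rceil$ equal windows, each holding a job of positive workload. An interruptible eviction can use half of each small window, so $\mathrm{OPT}_{\rm pre}<\infty$. But any interval of length $1/g$ in $[0,2]$ covers a whole small window, so no contiguous $g$-speed schedule exists.

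We therefore compare with $\mathrm{OPT}$ directly. Fix a rational $g>1$, scale time so that $c=1$, and put
$$\delta=\frac{g-1}{g(g+1)},\qquad \ell=\frac1g+2\delta,\qquad \gamma=1-\ell=\frac{(g-1)^2}{g(g+1)} .$$
A job is *short* if $d_j-r_j<\ell$, and *long* otherwise. Release times and deadlines are called *events*. Let $\Theta$ be the set of multiples of $\gamma$ within distance $n+1$ of an event. Then $|\Theta|=O(n^2/\gamma)$.

A *reservation* consists of $K$ non-overlapping intervals $[t_i,t_i+\ell]$, with $t_1<\dots<t_K$ in $\Theta$, assigned to distinct jobs whose windows contain them. Its *cost* is the minimum energy needed to compute the short jobs outside these intervals, or $\infty$ if this is impossible.

**Lemma 4** *For every feasible contiguous 1-speed schedule, there is a reservation whose cost is at most the energy that the schedule spends on short jobs.*

*Proof* Ignore the computation of long jobs. Suppose that the interval $[e,e']$ between two consecutive events contains an entire eviction. Then $e'-e\ge1>\ell$. Every window meeting $(e,e')$ contains $[e,e']$, so no short window meets $(e,e')$.

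Push the evictions contained in $[e,e']$ as far left in this interval as possible without creating an overlap. They stay in their windows, and no short job is affected. Do this for all such intervals.

Now every eviction starts within distance $n$ of an event. Round its start up to a multiple $t$ of $\gamma$. Then $t\in\Theta$, and $[t,t+\ell]$ lies inside the eviction because $\ell+\gamma=1$. The computation of the short jobs avoids all these intervals. □

The next lemma adapts the decomposition of Baptiste (1999) for equal-length jobs by adding a cost for each gap.

**Lemma 5** *In polynomial time, one can find a reservation of minimum cost or determine that none has finite cost.*

*Proof* For $b\ge a+\ell$, take the short jobs of positive workload released in $[a,b)$, and intersect their windows with $[a+\ell,b]$. Let $C(a,b)$ be their optimal energy in the ideal model, computed as in Yao et al. (1995). Set $C(a,b)=\infty$ if they are infeasible or if $b<a+\ell$.

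Put $t_0=\min_jr_j-1$ and $t_{K+1}=\max_jd_j$. A short job released in $[t_i,t_{i+1})$ has its deadline before $t_{i+1}+\ell$. All unreserved time in its window therefore lies in $[t_i+\ell,t_{i+1}]$. So the cost of a reservation is $\sum_{i=0}^KC(t_i,t_{i+1})$.

Number the jobs by non-decreasing deadline, and let $a,b\in\Theta\cup\{t_0,t_{K+1}\}$. Consider sequences $a=u_0<u_1<\dots<u_q<u_{q+1}=b$ with $u_1,\dots,u_q\in\Theta$. We require the intervals $[u_i,u_i+\ell]$, for $1\le i\le q$, to lie in the windows of distinct jobs $j\le k$ with $r_j>a$. Let $T(k,a,b,q)$ be the minimum of $\sum_{i=0}^qC(u_i,u_{i+1})$ over these sequences.

We have $T(k,a,b,0)=C(a,b)$, and $T(0,a,b,q)=\infty$ for $q>0$. For $k,q>0$,
$$T(k,a,b,q)=\min\Big\{T(k-1,a,b,q),\ \min_{t,q'}\big[T(k-1,a,t,q')+T(k-1,t,b,q-1-q')\big]\Big\}.$$
The inner minimum is over $0\le q'<q$ and over $t\in\Theta$ with $t<b$ and $a<r_k\le t\le d_k-\ell$.

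Each term in the inner minimum describes a valid sequence with job $k$ at $t$. Indeed, its first part uses only jobs released before $t$, and its second part only jobs released after $t$.

Conversely, suppose that an optimal sequence places job $k$ at $t$. If a job $j$ with $r_j\le t$ is placed later, exchange $j$ and $k$. This is valid because $d_j\le d_k$, and it does not change the cost. Job $k$ moves right, so after finitely many exchanges the sequence splits as in the recurrence.

The answer is $T(n,t_0,t_{K+1},K)$. Once the values $C(a,b)$ are known, the table takes $O(n^3|\Theta|^3)$ operations. □

The middle part of a reserved interval, of length $1/g$, is its *core*. The two remaining parts, each of length $\delta$, are its *margins*.

**Algorithm 1** Contiguous $g$-speed schedule

1. Compute a reservation of minimum cost. If none has finite cost, report that $\mathrm{OPT}=\infty$. Otherwise, let $s_1$ be the optimal speed function for the short jobs outside the reserved intervals.
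2. Compute an optimal ideal-model schedule for the long jobs, ignoring the reservation. Let $s_2$ be its speed function.
3. Evict each reserved job in its core, and put the other jobs in the cache.
4. Move the work that each long job does in a core to a margin of that core which lies in the job's window.
5. Use speed $s_1+s_2$ outside the reserved intervals, and speed $s_2+W/\delta$ on a margin that receives work $W$. Compute the jobs in EDF order.

**Theorem 4** *Fix a rational $g>1$. For the uniform with-cache model, Algorithm 1 runs in polynomial time. It either correctly reports that $\mathrm{OPT}=\infty$, or returns a feasible contiguous $g$-speed schedule of energy at most*
$$\Big(\frac{2g}{g-1}\Big)^{\alpha-1}\mathrm{OPT}.$$

*Proof* Lemmas 4 and 5 justify Step 1 and the running time.

For Step 4, suppose that the window of a long job $j$ meets the core of $[t,t+\ell]$. If $r_j\le t$, the window contains the left margin. Otherwise $d_j>t+\ell$, and it contains the right margin. So the speed function of Step 5 completes every job within its window if jobs may share the processor. EDF with the same speed function then also meets all deadlines.

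Every feasible contiguous 1-speed schedule spends at least $\int s_1^\alpha$ on short jobs, by Lemma 4, and at least $\int s_2^\alpha$ on long jobs. Hence
$$\int s_1^\alpha+\int s_2^\alpha\le\mathrm{OPT}.\tag{3}$$

Let $\kappa=\frac1{g\delta}$, so that $1+\kappa=\frac{2g}{g-1}>2$. Outside the reserved intervals, the power is at most $2^{\alpha-1}(s_1^\alpha+s_2^\alpha)$.

Now consider a reserved interval whose margins receive work $W_1$ and $W_2$. By Fact 1, its energy is at most
$$(1+\kappa)^{\alpha-1}\Big(\int_{\rm margins}s_2^\alpha+g^{\alpha-1}(W_1^\alpha+W_2^\alpha)\Big).$$
The core has length $1/g$, and $s_2$ does work $W_1+W_2$ in it. Using Fact 1 again,
$$g^{\alpha-1}(W_1^\alpha+W_2^\alpha)\le g^{\alpha-1}(W_1+W_2)^\alpha\le\int_{\rm core}s_2^\alpha .$$
Summing over the time line and applying (3) proves the bound. □

## 5 Conclusion

The results of Wu et al. for general jobs depend on interrupting memory operations, even when all memory times are equal. With contiguous operations of equal length, the non-cache model is strongly NP-hard, and recovering the interruptible optimum takes acceleration exactly $3/2$. The with-cache model is NP-hard to approximate within an almost exponential factor, yet any constant acceleration gives a constant ratio.

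These lower bounds concern contiguous operations only. They do not answer the question of Wu et al. when interruptions are allowed. Theorem 3 also uses exponentially small time differences. We leave open the approximability of the contiguous uniform with-cache model for polynomially bounded integer data, and whether the contiguous uniform non-cache model has a polynomial-time approximation scheme.

## Appendix A: Proof of Lemma 1

We use two published results. Satisfiability is NP-complete for formulas with at most three literals per clause whose variable–clause incidence graph is planar (Lichtenstein 1982). Every planar graph has a crossing-free drawing, computable in polynomial time, in which all vertices lie on a horizontal line and each edge crosses that line at most once (Kaufmann and Wiese 2002; Di Giacomo et al. 2005).

*Proof* Membership in NP is clear. For hardness, we turn a planar formula into lower bounds on the numbers of ones and zeros in intervals of a binary string. We then express these bounds as a matching problem.

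**Layout.** Draw the incidence graph as above, and subdivide each edge where it crosses the line. Every edge is now an *upper* or a *lower* arc.

If a clause vertex has $t$ lower arcs, insert $t$ new subdivision vertices immediately to its right. Move the ends of these arcs to the new vertices, in non-crossing order, and join each new vertex to the clause by an upper arc. No crossing arises, and clause vertices now have only upper arcs.

Replace every vertex by consecutive points called *ports*, one for each incident arc, again in non-crossing order. Any two arcs on the same side are then nested or disjoint.

**Labels.** An occurrence of a literal $\lambda$ in a clause corresponds to a path from the clause vertex to a variable vertex. We label the ports on this path as follows.

- The port at the clause gets a new variable $u$, called a *selector* of the clause.
- Each subdivision vertex gets a new variable $y$. Its port toward the clause is labeled $\neg y$, and its other port is labeled $y$.
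- The port at the variable vertex is labeled $\neg\lambda$.

Consider the following condition on a truth assignment to all variables.

(S) Every clause has exactly one true selector, and no arc has two true labels.

Along each path, the arc conditions form a chain of implications from $u$ to $\lambda$. So (S) implies that the formula is satisfied. Conversely, given a satisfying assignment, select one true literal in each clause, and give each subdivision variable the value of the selector on its path. This satisfies (S).

**The word.** We build a word whose letters are literals, taking the ports from left to right. A port labeled $\lambda$ contributes four letters, consisting of the two halves $\lambda\lambda$ and $\neg\lambda\,\neg\lambda$. Its *inner half* is the half nearer to the other end of its arc. We order the halves so that the inner half is $\neg\lambda\,\neg\lambda$ for an upper arc and $\lambda\lambda$ for a lower arc. After the four letters of a selector $u$, we write one *extra* letter $u$.

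The letters involving any one variable are consecutive. Between every two adjacent complementary letters $\mu,\neg\mu$ of this word, insert the two letters $\mu\,\neg\mu$, called a *switch*.

Let $L$ be the length of the resulting word. Its letters are the positions, and its maximal runs of equal letters are the blocks.

**Constraints.** Consider binary strings of length $L$ that are constant on blocks. The first constraint is:

(a) Every switch contains at least one 1 and at least one 0.

Adjacent blocks of the same variable meet in the middle of a switch. So the strings satisfying (a) are exactly the evaluations of the word under truth assignments. In such a string, every switch has one 1, and the four letters of every port have two 1s. Only the extra letters can change the total.

Let $T$ be the total number of ones when every clause has exactly one true selector. We add two constraints.

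(b) The subword of each clause has at least as many zeros as it has when exactly one of its selectors is true.

(c) The whole string has at least $T$ ones and at least $L-T$ zeros.

Given (a), constraint (b) allows at most one true selector per clause. Together with (c), it says that each clause has exactly one.

Now take an arc $e$ with left label $\lambda$ and right label $\lambda'$, and identify literals with their truth values. Let $I_e$ be the smallest interval containing the inner halves of its two ports. Let $\beta$ be the number of true selectors that precede the left port within its clause, with $\beta=0$ if that port is not at a clause. Define $\beta'$ in the same way for the right port.

Let $\kappa_e$ be the number of switches in $I_e$, plus twice the number of ports strictly between the ends of $e$, plus the number of clauses whose last extra letter is in $I_e$. This number does not depend on the assignment.

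Assume (a)–(c). If $e$ is an upper arc, the number of ones in $I_e$ is
$$\kappa_e+\big[2(1-\lambda)-\beta\big]+\big[2(1-\lambda')+\beta'\big].$$
Here $\beta,\beta'\in\{0,1\}$, and each is zero when the label of its port is true. So each bracket is zero if its label is true, and at least 1 otherwise.

If $e$ is a lower arc, neither of its ports is at a clause. The number of zeros in $I_e$ is then
$$\kappa'_e+2(1-\lambda)+2(1-\lambda'),\qquad\text{where }\kappa'_e=|I_e|-\kappa_e-4 .$$
Thus the following constraint says exactly that no arc has two true labels.

(d) For an upper arc $e$, the interval $I_e$ has at least $\kappa_e+1$ ones. For a lower arc, it has at least $\kappa'_e+1$ zeros.

Therefore the formula is satisfiable if and only if some string that is constant on blocks satisfies (a)–(d).

**From constraints to intervals.** The lower bounds on ones concern the switches, the intervals of upper arcs and the whole word. The lower bounds on zeros concern the switches, the clause subwords, the intervals of lower arcs and the whole word.

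Each of these two families is laminar, that is, any two members are nested or disjoint. Indeed, arcs on one side do not cross, no listed interval cuts a switch, and no lower arc ends at a clause.

Consider the first family, and let $a_I$ be the largest lower bound imposed on its member $I$. Working from small intervals to large ones, create
$$\mu_I=\max\Big\{0,\ a_I-\sum_{I'\subsetneq I}\mu_{I'}\Big\}$$
red copies of $I$. Let $M_I$ be the number of red intervals contained in $I$. Then $M_I$ is the maximum of $a_I$ and the sum of $M_{I'}$ over the maximal members $I'\subsetneq I$. By induction, a string meets all bounds $a_I$ if and only if every $I$ contains at least $M_I$ ones.

The union of any collection of red intervals is a disjoint union of members of the family. By Hall's theorem, the last condition therefore holds if and only if the red intervals can be assigned to distinct ones that they contain. Construct the blue intervals in the same way from the second family, with zeros in place of ones.

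By (c), there are at least $L$ colored intervals. If there are more than $L$, no string satisfies the constraints. In that case we output a fixed instance without a solution: one block $\{1,2\}$, with one red and one blue copy of $\{1,2\}$.

Otherwise we output the constructed instance. A string that is constant on blocks and satisfies (a)–(d) gives a solution, by combining the red and blue assignments. Conversely, a solution gives such a string, by writing 1 at red positions and 0 at blue positions. The construction takes polynomial time. □
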